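# Reduction Algorithms for Power Filtrations of Networks: Sharp Thresholds for Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The power (Vietoris–Rips) filtration of a network records its shape at every distance scale, and it has exponentially many simplices. Core reduction does not apply to it. The known linear-size approximations assume bounded doubling dimension, which one vertex of high degree can destroy.

We determine, for every minor-closed class of graphs, the accuracy at which this filtration can be reduced to linear size. The threshold stretch is always $1$, $3/2$, $2$ or $\infty$, and three explicit families of minors decide which. For planar metrics it is $3/2$, and for $K_h$-minor-free metrics with $h\ge 6$ it is $2$. Above the threshold, a polynomial-time algorithm approximates the persistence diagrams of $n$ points in all dimensions with $O(n)$ simplices. Below a finite threshold, every approximation needs $\Omega(n^2)$ simplices in the worst case.

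For every stretch $s>1$ and every excluded minor, the same algorithm has polynomial size, and it shows that long bars occur only in boundedly many dimensions.

## 1 Introduction

Persistent homology (PH) is applied to networks in two main ways. A *sublevel filtration* adds vertices in the order of a filtering function and takes clique complexes. The *power filtration* joins vertices at distance at most $r$ and lets $r$ grow.

For sublevel filtrations, sparse graphs give small complexes. Akcora, Gel, Kantarcioglu and Coskunuzer [1] proved that the $k$-th persistence diagram depends only on the $(k+1)$-core (CoralTDA), and that suitable dominated vertices can be deleted (PrunIT). They asked whether CoralTDA extends to power filtrations, and observed that it does not. A cycle has an empty 3-core, yet powers of cycles have homology in arbitrarily high dimensions [2].

The problem behind their question is: *which sparse networks have a power filtration that can be reduced to linear size, and at what loss?* We solve it for all minor-closed classes, with arbitrary edge lengths and any set of $n$ vertices as the data. The loss is a factor $s$ in scale, called the *stretch*. Linear size is possible above the following thresholds and impossible below them.

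| Threshold | Examples of classes |
|---|---|
| $1$ | forests, outerplanar graphs |
| $3/2$ | planar graphs, any fixed genus, treewidth at most 2 or 3, $K_5$-minor-free graphs |
| $2$ | treewidth at most $k$ for $k\ge4$, $K_h$-minor-free graphs for $h\ge6$ |
| $\infty$ | all graphs (due to McCabe [18]) |

The upper bounds come from two reductions.

**HubCore Reduction:** At each scale, we assign to every pair of nearby vertices a small connected subgraph, called its hub. Hubs used by a common simplex are joined in an auxiliary graph. Above the threshold, this graph has an empty core of bounded order (Theorem 5).

**TwinPrune Algorithm:** Simplices with the same hubs involve only boundedly many kinds of vertices, and vertices of one kind dominate each other. We prune them and glue the results across scales. The output is an ordinary graph with a filtering function (Theorem 6).

**Our contributions are the following.**

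- We find the exact threshold for linear size in every minor-closed class (Theorems 7 and 9). The size bound does not depend on the edge lengths, the homological dimension, or the number of non-data vertices.
- We show that stretch 2 is optimal for minor-free graphs even in the setting of [1], with unit lengths and all vertices as data (Theorem 10).
- For every excluded minor, we give a polynomial-time approximation scheme for the diagrams of all dimensions together (Theorem 7).
- We prove a form of CoralTDA that holds for power filtrations (Corollary 8).

## 2 Related Work

Reductions by dominated vertices and edges [1, 3, 5] are exact and effective in practice, but they do not guarantee a small output.

Sheehy [19] obtained linear size at stretch $1+\varepsilon$ for metrics of bounded doubling dimension. For general metrics, Choudhary, Kerber and Raghvendra [9] obtained polynomial size at polylogarithmic stretch. Chubet, Raghvendra and Sheehy [10] obtained subquadratically many edges at constant stretch. McCabe [18] showed that general metrics need exponential size below stretch 2, and superlinear size at every constant stretch. Kolbe and Mayr [16, Question 4] ask which geometric properties make persistence easy to approximate.

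Minor-free metrics resemble doubling metrics in several ways. They have bounded Assouad–Nagata dimension [17] and $(1+\varepsilon)$-tree covers of constant size [7]. They also have sparse covers [13], whose nerves would give stretch $4+\varepsilon$ at a single scale. Our lower bounds show that the analogy fails for persistence: Sheehy's theorem is false for planar metrics.

Our structural input is a partition theorem of Bourneuf and Pilipczuk [6]. Lemma 14 is a variant of their flatness theorem, and the proof of Theorem 5(a) follows the ladder arguments of [6, 12]. Bounding size by the rank of a structure map appears in [18], and joins of matched clusters go back at least to Goff [14].

## 3 Persistent Homology

A *network* is a finite connected simple graph $G=(V,E)$ with positive edge lengths, together with a set $X\subseteq V$ of $n\ge1$ data vertices. Let $d$ be the shortest-path metric. The *power filtration* is
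$$R_r=\{\emptyset\ne\sigma\subseteq X:\operatorname{diam}\sigma\le r\},\qquad r\ge0.$$
For unit lengths and $X=V$, this is the filtration by clique complexes of graph powers used in [1]. Homology has coefficients in an arbitrary field.

The *$k$-core* of a graph is its largest subgraph of minimum degree at least $k$. For a graph $G'$ with a function $f$ on its vertices, $\widehat G'_r$ is the clique complex of the subgraph induced by $\{f\le r\}$.

**Definition 1.** A pair $(G',f)$ is an *$s$-reduction* of the network if there are a filtration $F$ with $R_r\subseteq F_r\subseteq R_{sr}$ and homotopy equivalences $\widehat G'_r\to F_r$ that commute with inclusions.

More generally, a finite simplicial filtration $M$ is an *$s$-approximation* if the modules $H_k(M_{r/\sqrt s})$ and $H_k(R_r)$ are multiplicatively $\sqrt s$-interleaved for all $k$. In both cases, *size* means the total number of simplices.

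Every $s$-reduction is an $s$-approximation. By stability [8], its rescaled diagrams lie within bottleneck distance $\frac12\log s$ of the true diagrams on the logarithmic scale. Our stretch $s$ corresponds to the factor $\sqrt s$ in [10, 18]. We prove upper bounds for reductions and lower bounds for approximations.

The thresholds depend on the complete graphs $K_t$ and on two further families.

- $\Theta_t$ consists of two vertices $p_0,p_1$ and $t$ internally disjoint paths $p_0a_i^0a_i^1p_1$.
- $\Xi_t$ consists of $2t$ disjoint edges $a_i^0a_i^1$ and $b_i^0b_i^1$ ($1\le i\le t$), and four more vertices $p_{\alpha\beta}$ ($\alpha,\beta\in\{0,1\}$). Each $p_{\alpha\beta}$ is adjacent to all $a_i^\alpha$ and all $b_i^\beta$.

**Definition 2.** For a minor-closed class $\mathcal C$, let
$$s^*(\mathcal C)=\begin{cases}1&\text{if }\mathcal C\text{ omits some }\Theta_t,\\ 3/2&\text{if }\mathcal C\text{ contains all }\Theta_t\text{ and omits some }\Xi_t,\\ 2&\text{if }\mathcal C\text{ contains all }\Xi_t\text{ and omits some }K_t,\\ \infty&\text{if }\mathcal C\text{ contains all graphs.}\end{cases}$$
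In the first three cases $\mathcal C$ is called *proper*.

The cases are exclusive because $\Theta_t\subseteq\Xi_t$. The graph $\Theta_t$ is planar with treewidth at most 2, and it is not outerplanar for $t\ge3$. The graph $\Xi_t$ has treewidth at most 4 and contracts to $K_{4,2t}$. These facts give the table in Section 1.

We use three standard tools for finite complexes and posets.

- **Domination** [3]. Let $x\ne x'$. If every simplex containing $x$ remains a simplex after adding $x'$, then deleting $x$ is a deformation retraction.
- **Gluing** [15, §4.G]. Suppose a map sends each member of a finite cover by subcomplexes into the corresponding member of a cover of the target. If it is a homotopy equivalence on every intersection of one or more members, then it is a homotopy equivalence.
- **Quillen's fiber lemma** [4, §10]. An order-preserving map is a homotopy equivalence of order complexes if the preimage of every set $\{y:y\ge y_0\}$ is contractible.

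## 4 HubCore Reduction

Let $\mathcal C$ be proper, with $K_h\notin\mathcal C$, and let $G\in\mathcal C$. Given a totally ordered partition of $V$, a part $P'$ is *weakly $L$-reachable* from a part $P$ if some path of length at most $L$ from $P$ to $P'$ meets no part earlier than $P'$.

**Theorem 3** (Bourneuf and Pilipczuk [6, Theorem 1.7])**.** *Given an edge-weighted $K_h$-minor-free graph and $\rho>0$, one can compute in polynomial time a totally ordered partition with the following properties. Each part induces a connected subgraph of diameter at most $\rho$. For every $L>\rho$, at most $c(h,L/\rho)$ parts are weakly $L$-reachable from any part.*

### 4.1 Hubs

Fix $s_0\in\{1,3/2,2\}$ and $0<\delta\le1/10$. At a scale $r>0$, put
$$\rho=\delta r,\qquad \theta=(s_0+3\delta)r,$$
and take the partition of Theorem 3. For a part $P$ and a vertex $z\in P$, let $W(z)=W(P)$ be the set of parts weakly $10r$-reachable from $P$. Then $|W(z)|\le c:=c(h,10/\delta)$. The earliest part met by any walk of length at most $10r$ from $z$ belongs to $W(z)$.

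Let $\lambda(x,P)$ be the length of a shortest path from $x$ to $P$ that meets no earlier part, rounded down to a multiple of $\rho$. It is $\infty$ if there is no such path.

**Definition 4.** A part $P$ *serves* a pair $x,y$ (possibly $x=y$) if $\lambda(x,P)+\lambda(y,P)\le\theta$. The *hub* $w(x,y)$ of a served pair is the earliest part that serves it. If all pairs in $\sigma$ are served, put $w(\sigma)=\{w(x,y):x,y\in\sigma\}$.

Every pair at distance at most $r$ is served, and every served pair has distance at most $\theta+4\rho$ (Lemma 13).

### 4.2 The core of the hub graph

Call a quadruple $(a^0,a^1,b^0,b^1)$ of vertices, not necessarily distinct, *tight* if its diameter is at most $r$.

For $Q\subseteq V$, the vertices of the *hub graph* $\Gamma(Q)$ are the hubs of pairs in $Q$ at distance at most $r$. Two distinct hubs are adjacent if they equal $w(a^0,a^1)$ and $w(b^0,b^1)$ for a tight quadruple in $Q$. Thus $w(\sigma)$ is a clique whenever $\sigma\subseteq Q$ has diameter at most $r$.

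**Theorem 5.** *There are constants $D$ and $\Delta$, depending only on $\mathcal C$ and $\delta$, such that:*

*(a) $|w(\sigma)|\le D$ for every $\sigma\subseteq V$ of diameter at most $r$;*

*(b) if $s_0\ge s^*(\mathcal C)$, then the $\Delta$-core of $\Gamma(V)$ is empty.*

*Outline of the proof:* A dense core gives many tight quadruples that are separated from one another by a bounded set of parts. All four shortest paths from an $a^\alpha$ to a $b^\beta$ cross these parts. No walk of length at most $\theta$ from $a^0$ to $a^1$, or from $b^0$ to $b^1$, does so.

For $s_0=2$ this is impossible. For $s_0=3/2$ the four crossings must be disjoint, which produces a $\Xi_t$ minor. For $s_0=1$ two crossings must be distinct, which produces a $\Theta_t$ minor. The proof is in Appendix B.1.

## 5 TwinPrune Algorithm

Let $s>1$, and let $s_0$ be the largest of $1,3/2,2$ that is less than $s$. Choose $0<\delta\le1/10$ so that $\mu:=s_0+7\delta$ satisfies $\mu(1+4\delta)\le s$. Choose an integer $\ell$ with $(1+4\delta)^\ell\ge\mu$. From now on, constants depend only on $\mathcal C$ and $s$.

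We apply Section 4 separately at the scales $r_j=(1+4\delta)^j$, $j\in\mathbb Z$, and mark its objects with the subscript $j$. The partitions at different scales need not be related. Note that
$$\theta_j+4\rho_j=\mu r_j\le\theta_{j+1}.\tag{1}$$

**Clusters.** A *cluster* is a pair $\nu=(j,Q)$, where $Q$ is the vertex set of a component of $R_{\mu r_j}$ and $\operatorname{diam}Q>r_{j-1}$. Its *time* is $\tau(\nu)=r_{j-1}$.

A set of hubs is *admissible* for $\nu$ if it is a nonempty clique of $\Gamma_j(Q)$ with at most $D$ elements. Let $N_\nu$ be the number of admissible sets, and define the complex
$$\mathcal K_\nu=\{\sigma\subseteq Q: w_j(\sigma)\text{ is defined and admissible for }\nu\}.$$
By Theorem 5(a) and Lemma 13, for nonempty $\sigma\subseteq Q$ we have
$$\operatorname{diam}\sigma\le r_j\ \Longrightarrow\ \sigma\in\mathcal K_\nu\ \Longrightarrow\ \operatorname{diam}\sigma\le\mu r_j.\tag{2}$$

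We also include a *leaf* cluster $(-\infty,\{x\})$ for each $x\in X$. It has time $0$, its complex is the point $x$, and $N_\nu=1$.

**Windows.** Write $(j,Q)\le(j',Q')$ if $j\le j'$ and $Q\subseteq Q'$. The clusters above a given cluster form a chain. A *window* $J$ consists of a cluster, called its *base*, and any subset of the next $\ell$ clusters above it. Nonempty subsets of windows are windows. Put $\mathcal K_J=\bigcap_{\nu\in J}\mathcal K_\nu$.

**Twins.** Fix a vertex $z_u$ in every part $u$. Let $J$ have a non-leaf base $(j,Q)$, and let $Z$ be admissible for this base. Put
$$\mathcal K_{J,Z}=\{\sigma\in\mathcal K_J:w_j(\sigma)\subseteq Z\}.$$
Call $x,x'\in Q$ *$Z$-twins* if
$$\min\{\lambda_{j'}(x,P),3r_{j'}\}=\min\{\lambda_{j'}(x',P),3r_{j'}\}$$
for every scale index $j'$ occurring in $J$, every $u\in Z$ and every $P\in W_{j'}(z_u)$. There are at most $(3/\delta+2)^{(\ell+1)Dc}$ classes of twins.

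For each admissible $Z$, choose a representative of each class. Let $Y_Z$ consist of the representatives chosen for $Z$ and for all its nonempty subsets. Then $|Y_Z|$ is bounded, and $Y_{Z'}\subseteq Y_Z$ for $Z'\subseteq Z$. We suppress the dependence on $J$.

**Pruning.** We define $\mathcal A_J\subseteq\mathcal K_J$ by downward induction on $|J|$. If the base is a leaf, let $\mathcal A_J=\mathcal K_J$, a point. Otherwise, with square brackets denoting induced subcomplexes, let
$$\mathcal A_J=\bigcup_Z\mathcal K_{J,Z}[Y_Z]\ \cup\ \bigcup_\sigma\mathcal K_{J,w_j(\sigma)}\big[\sigma\cup Y_{w_j(\sigma)}\big].\tag{3}$$
Here $Z$ runs over the admissible sets, and $\sigma$ over the simplices of all $\mathcal A_{J'}$ with $J'\supsetneq J$. In particular, $\mathcal A_{J'}\subseteq\mathcal A_J$ whenever $J'\supseteq J$.

**Output.** Order $\Pi=\{(\sigma,J):\sigma\in\mathcal A_J\}$ by inclusion in both coordinates. Let $G'$ be the graph on $\Pi$ that joins comparable elements, and let $f(\sigma,J)=\max_{\nu\in J}\tau(\nu)$.

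**Theorem 6.** *The pair $(G',f)$ is an $s$-reduction of size $O(\sum_\nu N_\nu)$. The $\kappa$-core of $G'$ is empty for a constant $\kappa$.*

*Outline of the proof:* Twins dominate each other in $\mathcal K_{J,Z}$, so $\mathcal A_J\hookrightarrow\mathcal K_J$ is a homotopy equivalence. The windows whose complexes contain a given simplex form a contractible family. Hence $\widehat G'_r$ is equivalent to the union of the $\mathcal K_\nu$ with $\tau(\nu)\le r$. This gluing is a standard homotopy colimit. Since windows have bounded length, the growth in (3) does not accumulate across scales. The proof is in Appendix B.2.

### Combining HubCore and TwinPrune

A packing argument shows that the hub graphs of all clusters have $O(n)$ vertices in total. Theorem 5 then bounds their cliques, which gives the main result (Appendix B.3).

**Theorem 7.** *Let $\mathcal C$ be a proper minor-closed class and let $s>1$. For every network with $G\in\mathcal C$, one can compute in polynomial time an $s$-reduction with empty $\kappa$-core and size $n^{O(1)}$. If $s>s^*(\mathcal C)$, its size is $O(n)$.*

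The standard persistence algorithm, run on $(G',f)$, therefore approximates all diagrams in polynomial time. Moreover, $H_k(\widehat G'_r)=0$ for $k\ge\kappa$, and $H_k(R_r)\to H_k(R_{sr})$ factors through this group. This proves the following.

**Corollary 8** [CoralTDA for Power Filtrations]**.** *For every $h$ and $s>1$ there is a $\kappa$ with the following property. In the power filtration of any $K_h$-minor-free network, every bar of dimension at least $\kappa$ dies by $s$ times its birth.*

So the high-dimensional bars of cycles, which obstruct the exact statement in [1], have death-to-birth ratio close to 1. The same holds in every network that excludes a fixed minor.

## 6 Lower Bounds and Discussion

### 6.1 Sharpness of the thresholds

**Theorem 9.** *(a) Let $\mathcal C$ be proper and $1\le s<s^*(\mathcal C)$. There are networks with $G\in\mathcal C$ and $n\to\infty$ for which every $s$-approximation has size $\Omega(n^2)$.*

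*(b) Let $m\ge1$ be an integer and $1\le s<1+\frac1{2m}$. There are planar networks with $n\to\infty$ for which every $s$-approximation has size $\Omega(n^m)$.*

*Outline of the proof:* With suitable lengths, $R_r$ is a join of complexes that each have linearly many homology classes. Betti numbers multiply under joins. See Appendix B.4.

For the class of all graphs, McCabe [18, Theorem 3.8] proves a lower bound $\Omega(n^{1+\eta(s)})$ with $\eta(s)>0$ for every $s$. Together with Theorems 7 and 9(a), this shows that $s^*(\mathcal C)$ is the threshold for linear size in every minor-closed class. Part (b) shows that the exponent in Theorem 7 must grow as $s\to1$.

### 6.2 Unweighted networks

The examples above use edge lengths and leave a few vertices out of $X$. The constant 2 depends on neither freedom.

**Theorem 10.** *There are graphs of bounded treewidth, with unit lengths, $X=V$ and $n\to\infty$, for which $H_9(R_2)\to H_9(R_3)$ has rank $\Omega(n^2)$. Every $s$-approximation of them with $s<2$ has size $\Omega(n^2)$.*

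*Outline of the proof:* We split the vertices of a finely triangulated 9-sphere into two sets and copy each set $t$ times. This gives $t^2$ spheres, and a dimension count shows that they remain independent. See Appendix B.5.

**Remark 11** [Planar Networks with $X=V$]**.** Join two vertices by $t$ paths with five edges and $t$ paths with four edges, all edges of length 1. Let $a_i^0,a_i^1$ be the first and last inner vertices of the long paths, and $z_l$ the midpoints of the short ones.

In $R_3$ these vertices span the join used for $s^*=3/2$ in Appendix B.4. Its $(t-1)^2$ independent classes are detected by their coefficients on the triangles $a_i^0a_i^1z_l$. These triangles are maximal in $R_3$, so the classes persist on $[3,4)$. Hence the planar threshold under the restriction $X=V$ lies in $[4/3,3/2]$. We do not determine it.

**Remark 12** [Limitations]**.** The constants come from the sunflower lemma and are very large, and we report no experiments. We make no claim about the endpoint $s=s^*(\mathcal C)$.

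## 7 Conclusion

Core reduction and pruning extend to power filtrations once they are applied to hubs and a fixed stretch is allowed. For minor-closed classes, the stretch needed for linear size is decided by $\Theta_t$, $\Xi_t$ and $K_t$. It remains open whether the reductions can be built in near-linear time with practical constants.

# Appendix

## A Algorithms

**HubCore.** *Input:* a network and a stretch $s>1$.

1. Compute all distances and list the clusters.
2. At each scale that has a cluster, compute the partition of Theorem 3, the values $\lambda$ and the hubs.
3. For each non-leaf cluster, build its hub graph and list its admissible sets.

**TwinPrune.** *Input:* the output of HubCore.

1. List the windows in order of decreasing cardinality.
2. For each window, compute the sets $Y_Z$ and the complex $\mathcal A_J$ as in Section 5.
3. Return $(G',f)$.

## B Proofs of the Theorems

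### B.1 Proof of HubCore

We use the notation of Section 4. Note that $\theta+4\rho<3r$.

**Lemma 13.** *(i) Suppose $P$ serves $x,y$, and let $z\in P$. Then there is an $x$–$y$ walk through $z$, of length at most $\theta+4\rho$, whose earliest part is $P$. Moreover, $w(x,y)\in W(z)$.*

*(ii) If $d(x,z)+d(z,y)\le\theta$, then the pair $x,y$ is served and $w(x,y)\in W(z)$.*

*Proof.* In (i), the two paths that define $\lambda(x,P)$ and $\lambda(y,P)$ have total length at most $\theta+2\rho$. Extend each of them to $z$ inside $P$. In (ii), concatenate shortest paths from $x$ to $z$ and from $z$ to $y$. The earliest part of this walk serves $x,y$.

In both cases we have an $x$–$y$ walk through $z$, of length less than $3r$, that meets no part earlier than $w(x,y)$. Follow it from $z$ to $x$, and continue along the walk constructed in (i) for the part $w(x,y)$. The result has length less than $6r$ and earliest part $w(x,y)$. ∎

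**Lemma 14.** *For every $m\ge2$ there is a number $\Phi(m)$, depending also on $c$, with the following property. Let $S_i=(a_i^0,a_i^1,b_i^0,b_i^1)$, $1\le i\le\Phi(m)$, be tight quadruples. Suppose that the hubs $w(a_i^0,a_i^1)$ are pairwise distinct, and that so are the hubs $w(b_i^0,b_i^1)$. Put $W_i=\bigcup_{y\in S_i}W(y)$.*

*Then there are a set $I$ of $m$ indices and a set $C$ of at most $4c$ parts, with union $U$, such that:*

*(i) $W_i\cap W_{i'}=C$ for distinct $i,i'\in I$, and every walk of length at most $10r$ from $S_i$ to $S_{i'}$ meets $U$;*

*(ii) for all $i\in I$ and $z\in U$,*
$$d(z,a_i^0)+d(z,a_i^1)>\theta,\qquad d(z,b_i^0)+d(z,b_i^1)>\theta.\tag{4}$$

*Proof.* Each $W_i$ has at most $4c$ elements. If $\Phi(m)$ is large, then either one set is repeated many times or the sunflower lemma [11] applies. In both cases we find $m+8c^2$ indices whose sets have the same pairwise intersection $C$. The earliest part of a walk as in (i) lies in $W_i\cap W_{i'}=C$.

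If (4) fails for $i$ and some $z\in U$, then by Lemma 13(ii) one of the two hubs of $S_i$ lies in $\bigcup_{P\in C}W(P)$. This set has at most $4c^2$ elements. So (4) fails for at most $8c^2$ indices, which we discard. ∎

**Proof of Theorem 5(a).** Take $m>(2/\delta+1)^{4c}$ and $D=\Phi(m)$. Suppose $\sigma$ contains $D$ pairs $a_i^0,a_i^1$ with distinct hubs. Apply Lemma 14 with $b_i^\alpha=a_i^\alpha$, and fix $z_P\in P$ for each $P\in C$.

By the choice of $m$, two distinct indices $i,i'\in I$ have the same vector
$$\Big(\big\lfloor\min\{d(a_i^1,z_P),2r\}/\rho\big\rfloor\Big)_{P\in C}.$$
A shortest path from $a_i^0$ to $a_{i'}^1$ has length at most $r$, so it meets some $P\in C$. Hence $d(a_i^0,z_P)+d(z_P,a_{i'}^1)\le r+2\rho$. Equality of the vectors gives
$$d(a_i^0,z_P)+d(z_P,a_i^1)\le r+3\rho\le\theta,$$
contrary to (4). ∎

**Proof of Theorem 5(b).** It suffices to orient $\Gamma(V)$ with bounded out-degree, since every subgraph then has bounded average degree.

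*Step 1: reduction to matchings.* For each edge $uv$, fix a tight quadruple with $u=w(a^0,a^1)$ and $v=w(b^0,b^1)$. Fix shortest paths $\gamma^{\alpha\beta}$ from $a^\alpha$ to $b^\beta$, and let $P^{\alpha\beta}$ be the earliest part of $\gamma^{\alpha\beta}$.

By Lemma 13(i), $\gamma^{\alpha\beta}$ extends to a walk from $u$ to $v$ of length less than $7r$, whose earliest part is the earliest of $u$, $v$ and $P^{\alpha\beta}$. That part lies in $W(u)\cap W(v)$.

If $v\in W(u)$, orient the edge from $u$ to $v$. Otherwise, if $u\in W(v)$, orient it from $v$ to $u$. This contributes at most $c$ to each out-degree.

For every remaining edge, all four parts $P^{\alpha\beta}$ lie in $W(u)\cap W(v)$. Color the edge by this 4-tuple. Each vertex is incident with at most $c^4$ colors.

Let $t$ be such that $\mathcal C$ omits the graph specified in Definition 2, and put $m=(4c)^8(2t+16c)$. We claim that no color class contains a matching of $\Phi(m)$ edges. Given the claim, each class has a vertex cover of size at most $2\Phi(m)$, and we orient its edges toward the cover. All out-degrees are then at most $c+2c^4\Phi(m)$.

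*Step 2: separation.* Suppose such a matching exists, and apply Lemma 14 to its quadruples. Each $P^{\alpha\beta}$ belongs to every $W_i$, hence to $C$. So **every path $\gamma_i^{\alpha\beta}$ meets $U$**.

For $i\in I$, let $O_i$ be the set of vertices that can be reached from $S_i$ by a path of length at most $r$ avoiding $U$. By (4), every shortest $a_i^0$–$a_i^1$ path and every shortest $b_i^0$–$b_i^1$ path avoids $U$, and so lies in $O_i$.

By Lemma 14(i), a path of length at most $r$ that avoids $U$ meets at most one $O_i$. In particular, the sets $O_i$ are disjoint.

*Step 3: the case $s^*=2$.* Take $z\in U$ on $\gamma_i^{00}$. Then
$$d(z,a_i^0)+d(z,a_i^1)\le d(a_i^0,b_i^0)+d(b_i^0,a_i^1)\le2r<\theta,$$
contrary to (4).

*Step 4: the case $s^*=1$.* Fix $i\in I$. For all $\alpha,\beta$, one of $a_i^\alpha$ and $b_i^\beta$ is within distance $r/2$ of $U$. Hence both of $a_i^0,a_i^1$ are, or both of $b_i^0,b_i^1$ are. Call this pair $y^0,y^1$, and take shortest paths from them to $U$, ending at $g^0$ and $g^1$.

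If the two paths meet, then $d(y^1,g^0)=d(y^1,U)\le r/2$. If $g^0$ and $g^1$ lie in one part, then $d(y^1,g^0)\le r/2+\rho$. Either way (4) fails at $g^0$. So the paths are disjoint and end in different parts of $C$.

Remove their last vertices, and connect what remains by a subpath of a shortest $y^0$–$y^1$ path. This gives two disjoint, adjacent, connected subsets of $O_i$, adjacent respectively to two different parts of $C$.

Since $m\ge(4c)^2t$, the same two parts occur for $t$ indices. Parts are connected, so $G$ has a $\Theta_t$ minor, a contradiction.

*Step 5: the case $s^*=3/2$.* Now $\theta\ge\frac32r+3\rho$. Fix $i\in I$ and omit it from the notation for the moment. Call a vertex $z$ *$\alpha\beta$-central* if it satisfies both inequalities in (4) and also
$$d(z,a^\alpha)+d(z,b^\beta)\le r+2\rho.$$
Since $d(b^0,b^1)\le r$, such a vertex has $d(z,b^\beta)>(\theta-r)/2$. Therefore
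$$d(z,a^\alpha)<\frac{3r+4\rho-\theta}{2}\le\frac\theta2.$$
Using (4) again, and arguing symmetrically for $b$, we get
$$d(z,a^\alpha)<d(z,a^{1-\alpha}),\qquad d(z,b^\beta)<d(z,b^{1-\beta}).\tag{5}$$
So a vertex is $\alpha\beta$-central for at most one pair $(\alpha,\beta)$.

Let $M^{\alpha\beta}$ consist of the subpath of $\gamma^{\alpha\beta}$ from its first vertex $g$ in $U$ to its last vertex in $U$, together with all parts of $C$ that this subpath meets. This set is connected, and we check that all its vertices are $\alpha\beta$-central.

They lie within distance $\rho$ of $\gamma^{\alpha\beta}$, which gives the upper bound. Those in $U$ satisfy (4). For $z$ on the subpath,
$$d(z,a^\alpha)=d(g,a^\alpha)+d(g,z),\qquad d(z,a^{1-\alpha})\ge d(g,a^{1-\alpha})-d(g,z).$$
So $z$ inherits the first inequality of (4) from $g$. It inherits the second from the last vertex in the same way. Consequently the four sets $M^{\alpha\beta}$ are disjoint.

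Let $A^\alpha$ be the union of the initial segments of $\gamma^{\alpha0}$ and $\gamma^{\alpha1}$ strictly before $U$. It is a nonempty connected subset of $O_i$. Suppose $z\in A^0\cap A^1$, and choose $\alpha$ with $d(z,a^{1-\alpha})\le d(z,a^\alpha)$. Then $z$ precedes the first vertex $g\in U$ of some $\gamma^{\alpha\beta}$. This gives $d(g,a^{1-\alpha})\le d(g,a^\alpha)$, contrary to (5).

So $A^0$ and $A^1$ are disjoint. Using a shortest $a^0$–$a^1$ path, we enlarge them inside $O_i$ to be adjacent, keeping them disjoint and connected. The final segments of the paths give sets $B^0,B^1\subseteq O_i$ in the same way.

Now let $i$ vary. There are $2t+16c$ indices for which the first and last parts of $C$ on each of the four paths agree. Take the four sets $M^{\alpha\beta}$ of one such index. Each consists of at most $4c$ parts and some subpaths that avoid $U$. Keep all its parts, and keep at most $4c$ of these subpaths so that it stays connected.

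Each retained subpath meets at most one $O_i$. Hence $2t$ of our indices have $O_i$ disjoint from all four sets. Take $A_i^0,A_i^1$ for $t$ of these indices, and $B_i^0,B_i^1$ for the other $t$. Each $M^{\alpha\beta}$ is adjacent to all the chosen $A_i^\alpha$ and $B_i^\beta$. These sets form a $\Xi_t$ minor, a contradiction. ∎

### B.2 Proof of TwinPrune

**Lemma 15.** *For every window $J$, the inclusion $\mathcal A_J\hookrightarrow\mathcal K_J$ is a homotopy equivalence.*

*Proof.* We may assume that the base $(j,Q)$ is not a leaf. Let $Z$ be admissible, let $u=w_j(x,y)\in Z$, and let $x',y'$ be $Z$-twins of $x,y$ respectively. We first show that
$$w_{j'}(x',y')=w_{j'}(x,y)\quad\text{for every scale index }j'\text{ of }J.\tag{6}$$

Since $u\in W_j(z_u)$, the part $u$ also serves $x',y'$. It follows that both pairs are served at scale $j'$, with hubs in $W_{j'}(z_u)$. For $j'=j$ this is Lemma 13(i). For $j'>j$, the walks through $z_u$ from Lemma 13(i) have length at most $\theta_{j'}$ by (1), so Lemma 13(ii) applies at scale $j'$. By the definition of twins, the same members of $W_{j'}(z_u)$ serve the two pairs. This proves (6).

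Now take a simplex of $\mathcal K_{J,Z}$ and add a $Z$-twin of one of its vertices. By (6), none of its hub sets at the scales of $J$ changes, so it remains in $\mathcal K_{J,Z}$. Deleting dominated vertices one at a time, we find that
$$\mathcal K_{J,Z}[Y]\hookrightarrow\mathcal K_{J,Z}\ \text{ is a homotopy equivalence whenever }Y\supseteq Y_Z.\tag{7}$$

Formula (3) covers $\mathcal A_J$ by complexes $\mathcal K_{J,Z_i}[Y_i]$ with $Y_i\supseteq Y_{Z_i}$. The corresponding complexes $\mathcal K_{J,Z_i}$, repetitions allowed, cover $\mathcal K_J$.

For any nonempty set of indices, the two intersections are $\mathcal K_{J,Z}[Y]$ and $\mathcal K_{J,Z}$, where $Z=\bigcap Z_i$ and $Y=\bigcap Y_i$. If $Z=\emptyset$, both are empty. Otherwise $Y\supseteq Y_Z$, and (7) applies. The gluing lemma completes the proof. ∎

**Proof of Theorem 6.** Put $F_r=\bigcup_{\tau(\nu)\le r}\mathcal K_\nu$.

*Step 1: $R_r\subseteq F_r\subseteq R_{sr}$.* The second inclusion follows from (2) and $\mu r_j\le sr_{j-1}$. For the first, vertices lie in leaf clusters. If $\sigma\in R_r$ is not a vertex, choose $j$ with $r_{j-1}<\operatorname{diam}\sigma\le r_j$. The component of $R_{\mu r_j}$ containing $\sigma$ is a cluster of time less than $r$, and its complex contains $\sigma$ by (2).

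*Step 2: undoing the pruning.* Let $\Pi_r=\{f\le r\}$, so that $\widehat G'_r$ is the order complex of $\Pi_r$. Define $\widetilde\Pi_r\supseteq\Pi_r$ in the same way, with $\mathcal K_J$ in place of $\mathcal A_J$.

Cover both order complexes by those of the subposets $\{(\sigma,J):\nu\in J\}$, one for each cluster $\nu$. This is a cover, because the windows in a chain are nested.

The intersection over a set $J_0$ of clusters is empty unless $J_0$ is a window with all times at most $r$. In that case, the order-preserving, decreasing map $(\sigma,J)\mapsto(\sigma,J_0)$ deformation retracts the two intersections onto the face posets of $\mathcal A_{J_0}$ and $\mathcal K_{J_0}$. By Lemma 15 and gluing, $\Pi_r\hookrightarrow\widetilde\Pi_r$ is a homotopy equivalence.

*Step 3: forgetting the windows.* Map $\widetilde\Pi_r$ to the face poset of $F_r$ by $(\sigma,J)\mapsto\sigma$. Fix $\sigma\in F_r$. The preimage of $\{\sigma':\sigma'\supseteq\sigma\}$ deformation retracts, by $(\sigma',J)\mapsto(\sigma,J)$, onto the poset of windows contained in
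$$T=\{\nu:\sigma\in\mathcal K_\nu,\ \tau(\nu)\le r\}\ne\emptyset.$$

The clusters whose vertex sets contain $\sigma$ form a chain, which we number consecutively. The windows in $T$ are the cliques of the graph on $T$ that joins positions differing by at most $\ell$.

By (2) and the choice of $\ell$, we have $\mathcal K_\nu\subseteq\mathcal K_{\nu'}$ whenever $\nu'$ is at least $\ell$ steps above $\nu$. So consecutive members of $T$ are adjacent. The lowest member is then dominated by the next, and repeated deletion leaves a point.

By Quillen's fiber lemma, the map is a homotopy equivalence. The resulting equivalences $\widehat G'_r\to F_r$ commute with inclusions, so $(G',f)$ is an $s$-reduction.

*Step 4: size.* Let $e_0$ bound all $|Y_Z|$. Each level of the induction in (3) adds at most $e_0$ vertices. So each induced subcomplex there has at most $e=1+(\ell+1)e_0$ vertices. If $J$ has base $\nu$, then
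$$|\mathcal A_J|\le2^e\Big(N_\nu+\sum_{J'\supsetneq J}|\mathcal A_{J'}|\Big).$$

Each cluster is the base of at most $2^\ell$ windows, and each window has at most $2^{\ell+1}$ subsets. Hence the sums $\Sigma_k=\sum_{|J|=k}|\mathcal A_J|$ satisfy
$$\Sigma_k\le2^{e+\ell+1}\Big(\sum_\nu N_\nu+\sum_{k'>k}\Sigma_{k'}\Big),\qquad1\le k\le\ell+1.$$
It follows that $|\Pi|=O(\sum_\nu N_\nu)$.

Each element of $\Pi$ has fewer than $\kappa=2^{e+\ell+1}$ elements below it. In any nonempty subgraph of $G'$, a maximal element therefore has degree less than $\kappa$. So the $\kappa$-core is empty, and $G'$ has at most $2^\kappa|\Pi|$ cliques. ∎

### B.3 Proof of Theorem 7

Let $X_j$ be a largest subset of $X$ whose pairwise distances exceed $\rho_j$, and put $n_j=|X_j|$. The sequence $n_j$ is nonincreasing, and every point of $X$ is within distance $\rho_j$ of $X_j$. For a non-leaf cluster $\nu=(j,Q)$, put $m_\nu=|X_j\cap Q|$.

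*Step 1: $\Gamma_j(Q)$ has at most $cm_\nu$ vertices.* Let $x,y\in Q$ with $d(x,y)\le r_j$, and take $z\in X_j$ within distance $\rho_j$ of $x$. Then $z\in Q$, and $d(x,z)+d(z,y)\le r_j+2\rho_j\le\theta_j$. By Lemma 13(ii), $w_j(x,y)\in W_j(z)$.

*Step 2: $\sum_\nu m_\nu=O(n)$.* Since $\operatorname{diam}Q>r_{j-1}>2\rho_j$, we have $m_\nu\ge2$. Join two points of $X_j\cap Q$ if their distance is at most $3r_j$. This graph is connected, because $\mu r_j+2\rho_j\le3r_j$.

Two-color a spanning tree of this graph. The smaller color class has at most $m_\nu/2$ points, and the balls of radius $4r_j$ around them cover $Q$. Thus $X$ is covered by at most $n_j-\frac12\sum_Qm_{(j,Q)}$ balls of radius $4r_j$.

Choose a constant integer $\ell'$ with $\rho_{j+\ell'}\ge8r_j$. Each ball contains at most one point of $X_{j+\ell'}$, so
$$\sum_Qm_{(j,Q)}\le2(n_j-n_{j+\ell'}).$$
Summing over $j$ gives $\sum_\nu m_\nu\le2\ell'n$.

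*Step 3: counting admissible sets.* The leaves contribute $n$ to $\sum_\nu N_\nu$. For the other clusters $N_\nu\le(cm_\nu)^D$, so $\sum_\nu N_\nu=O(n^D)$.

If $s>s^*(\mathcal C)$, then $s_0\ge s^*(\mathcal C)$. By Theorem 5(b), each $\Gamma_j(Q)\subseteq\Gamma_j(V)$ has an empty $\Delta$-core. Removing its vertices in order of minimum degree shows that it has at most $2^\Delta cm_\nu$ cliques. So $\sum_\nu N_\nu=O(n)$. Theorem 6 now gives both size bounds.

*Step 4: running time.* By Step 2, a non-leaf cluster at scale $j$ contains two points at a distance in $(\rho_j,3r_j]$. So all relevant scales occur among $O(n^2)$ candidates that can be read from the distance matrix.

The partitions take polynomial time by Theorem 3. The values $\lambda$, the sets $W$ and the hubs come from shortest-path computations. The remaining steps of Appendix A enumerate polynomially many sets of bounded size. The sets $X_j$ are used only in the analysis. ∎

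### B.4 Proof of Theorem 9

If $M$ is an $s$-approximation, then $H_k(R_r)\to H_k(R_{sr})$ factors through $H_k(M_r)$. So the size of $M$ is at least the rank of this map.

Let $\mathcal L_t$ consist of two disjoint simplices with $t$ vertices each, joined by a perfect matching. It is a clique complex, homotopy equivalent to a wedge of $t-1$ circles. We use the Künneth formula for joins.

*(a), case $s^*=3/2$.* In $\Theta_t$, give each path the edge lengths $1,4,1$. Add vertices $z_1,\dots,z_t$, each joined to $p_0$ and $p_1$ by edges of length 3. This graph is a minor of $\Theta_{2t}$.

Let $X$ consist of all vertices except $p_0,p_1$, so $n=3t$. For $i\ne i'$ and all $l$,
$$d(a_i^\alpha,a_{i'}^\alpha)=2,\qquad d(a_i^0,a_i^1)=d(a_i^\alpha,z_l)=4,\qquad d(a_i^0,a_{i'}^1)=d(z_i,z_{i'})=6.$$
For $4\le r<6$, the complex $R_r$ is therefore the join of $\mathcal L_t$ with $t$ isolated points. Its second Betti number is $(t-1)^2$, and $R_4=R_{4s}$ for $s<3/2$.

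*(a), case $s^*=2$.* In $\Xi_t$, give length 1 to the edges at the vertices $p_{\alpha\beta}$, and length 2 to the others. Let $X$ consist of all vertices except the $p_{\alpha\beta}$.

For $i\ne i'$ we have $d(a_i^0,a_{i'}^1)=d(b_i^0,b_{i'}^1)=4$. All other distances between distinct points of $X$ equal 2. So $R_r=\mathcal L_t*\mathcal L_t$ for $2\le r<4$, and its third Betti number is $(t-1)^2$.

*(b).* Take two vertices $p_0,p_1$. For $1\le l\le m$ and $1\le i\le t$, add an edge $a_{li}^0a_{li}^1$ of length $2m$. Join $a_{li}^\alpha$ to $p_\alpha$ with length $l$, and to $p_{1-\alpha}$ with length $2m+1-l$. The graph is planar, being a subgraph of copies of $K_4$ glued along one edge. Let $X$ consist of all vertices except $p_0,p_1$.

We have $d(p_0,p_1)=2m+1$, so every edge at $p_0$ or $p_1$ is a shortest path. It follows that $d(a_{li}^0,a_{li'}^1)=2m+1$ for $i\ne i'$, and that $d(a_{li}^\alpha,a_{li'}^\alpha)\le2m$. For $l<l'$, the route through $p_\alpha$ gives $d(a_{li}^\alpha,a_{l'i'}^\beta)\le2m$ for all $i,i',\beta$.

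So for $2m\le r<2m+1$, the complex $R_r$ is the join of $m$ copies of $\mathcal L_t$. Its Betti number in dimension $2m-1$ is $(t-1)^m$, and $n=2mt$. ∎

### B.5 Proof of Theorem 10

*The graphs.* Take the boundary of a 10-simplex in $\mathbb R^{10}$ that contains the origin in its interior. Let $S$ be a sufficiently fine iterated barycentric subdivision of it, fixed independently of $t$.

In the last subdivision, each vertex is the barycenter of a face of dimension $0,\dots,9$. Put the vertex in $A$ if this dimension is at most 4, and in $B$ otherwise. A clique in the 1-skeleton of $S$ has at most five vertices in each of $A$ and $B$. Each 9-simplex has exactly five in each.

Let $G_1$ be the 1-skeleton of $S$ with every edge subdivided at its midpoint. Call the vertices of $S$ *original*. Let $U$ be the set of midpoints of edges between $A$ and $B$. Then $G_1-U$ splits into an $A$-side and a $B$-side.

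Form $G_t$ from $U$ and $t$ copies of each side, every copy attached to $U$ as in $G_1$. This graph has $\Theta(t)$ vertices. Its treewidth is bounded, because $U$ and the components of $G_t-U$ have bounded size.

Write $R_r(t)$ for its power filtration. The projection $\pi:G_t\to G_1$ does not increase distances, so it induces a simplicial map $R_3(t)\to R_3(1)$.

*A cocycle.* Let $\zeta$ be the fundamental cycle of $S$. Since $S$ is fine, the positions of the vertices extend linearly to a map $R_3(1)\to\mathbb R^{10}\setminus\{0\}$. This map sends $\zeta$ to a generator, so $\zeta\ne0$ in $H_9(R_3(1))$.

Call a simplex of $R_3(1)$ *mixed* if it has at least two vertices in $A$ and at least two in $B$. The other simplices form a subcomplex $\mathcal N$. The original vertices of any simplex form a clique in $S$, so a simplex of $\mathcal N$ has at most six of them.

We claim that $H_9(\mathcal N)=0$. Filter the augmented chain complex of $\mathcal N$ by the number of original vertices. The quotients are direct sums indexed by sets $\eta$ of original vertices. The summand for $\eta$ is the augmented chain complex of $\Lambda_\eta$ shifted by $|\eta|$, where $\Lambda_\eta$ is spanned by the midpoints within distance 3 of every vertex of $\eta$.

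Two midpoints are within distance 3 exactly when their edges share an endpoint. So $\Lambda_\eta$ is the clique complex of a line graph, and each of its simplices is a star of edges or a triangle. Two of the full star simplices share at most one vertex, and no three meet. By the nerve theorem, their union is homotopy equivalent to a graph. The triangles add only 2-cells.

Hence $\Lambda_\eta$ has no homology above dimension 2, and $\mathcal N$ has none above dimension $6+2=8$. This proves the claim.

It follows that $\zeta$ is nonzero in $H_9(R_3(1),\mathcal N)$. So there is a 9-cocycle $\omega$, supported on mixed simplices, with $\omega(\zeta)=1$.

*Independent classes.* In $G_t$, take copies of two different vertices of $A$ that are within distance 3. Since $G_t$ is bipartite, they have a common neighbor. That neighbor is not in $U$, so they lie in the same copy of the $A$-side. The same holds for $B$.

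Consequently, a simplex of $R_3(t)$ with mixed image has all its original vertices in one copy $i$ of the $A$-side and one copy $j$ of the $B$-side. Call $(i,j)$ its *type*. Every simplex that contains it has the same type. So the restriction $\omega_{ij}$ of $\pi^*\omega$ to the simplices of type $(i,j)$, extended by zero, is a cocycle.

Let $\zeta_{ij}$ be the copy of $\zeta$ on the $i$-th copy of $A$ and the $j$-th copy of $B$. It is a cycle in $R_2(t)$. We have $\omega_{ij}(\zeta_{i'j'})=1$ if $(i,j)=(i',j')$, and $0$ otherwise. Thus $H_9(R_2(t))\to H_9(R_3(t))$ has rank at least $t^2$.

For $s<2$ we have $R_{2s}(t)\subseteq R_3(t)$, so the size bound follows as in Appendix B.4. ∎
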